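\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\wm}{\mathrm{wm}}

\begin{document}
\title{Truth-Oriented Proxy Voting on the Line:\\ A Simple Proof of the Outcome Bound under Consistent Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truth-Oriented Proxy Voting on the Line}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the bound of Bielous and Meir for strategic proxy voting under the weighted median rule: if truth-oriented proxies with single-peaked preferences start from the truth and play better-responses, then the outcome is never farther from the true median than it was initially.

We give a simpler, self-contained proof. It rests on one fact: a truth-oriented proxy either returns to its peak, or wins at a point between its peak and the current outcome. The proof also shows that every untruthful report obeys the same bound as the outcome.

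We require delegation ties to be broken consistently, for instance by a fixed priority order. The original statement leaves the tie-breaking scheme unspecified, and we show that it is false if arbitrary state-dependent schemes are allowed.

\keywords{Computational Social Choice \and Proxy Voting \and Iterative Voting \and Weighted Median.}
\end{abstract}

\section{Introduction}

When few people take part in a vote, the result may say little about what the population wants. Proxy voting offers a remedy: each inactive voter (a follower) hands their vote to an active one (a proxy). Suppose that opinions are points on a line and that followers pick the nearest proxy. Then the weighted median of the proxies is the proxy closest to the median of the whole population~\citep{cohensius}.

This guarantee concerns truthful proxies. A proxy may declare a false position to attract followers, and others may respond in kind. Since proxies also cast votes of their own, such moves can shift the median itself. One might therefore expect a long sequence of manipulations to carry the outcome far away.

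\citet{bm23} showed that this does not happen when proxies are \emph{truth-oriented}, that is, when they choose the truth whenever it is both an improvement and optimal. Let $\med$ be the true median and let $\Delta$ be its distance from the truthful outcome. Their Theorem~3 states that in a better-response dynamics from the truth, a proxy with peak left of $\med$ never reports above $\med+\Delta$, and one with peak right of $\med$ never reports below $\med-\Delta$. Their Corollary~1 adds that the median and the outcome stay within $\Delta$ of $\med$. This is their main result on dynamics in which proxies may cross the median, and our purpose is to prove it simply.

\subsection{Related Work}

Delegation to the nearest proxy goes back to \citet{tullock}. \citet{cohensius} analyze its accuracy, and the count in our Lemma~\ref{lm:state} is adapted from the proof of their Lemma~1. Proxies who choose their positions strategically were studied by \citet{bm22}, and the bound was added in the extended version~\citep{bm23}. Truth-orientation is their weakening of truth-bias~\citep{meir10}.

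Two models of candidate positioning are close to this setting. In the candidacy games of \citet{sabato}, candidates choose positions on the line but have no votes, so the median is fixed. In the theory of policy-motivated candidates~\citep{wittman,calvert}, it is a familiar idea that a candidate stands between their own ideal point and the rival's platform. Our Lemma~\ref{lm:move} is a statement of this kind.

The only earlier proof of the bound that we know is the one in~\citep{bm23}. It has three parts. The lemma of Cohensius et al.\ identifies the winner through the current median. A second lemma controls the history of the truthful winner, by examining its first outward move in two cases. An induction then compares the current median with the true one, and obtains a contradiction from a proxy that has crossed sides.

We keep two ideas from that proof: the truthful winner serves as an anchor, and a move should lie between the mover's peak and the outcome. The second is asserted there for the reports that would violate the bound, with no appeal to truth-orientation. It fails for better-responses in general states (Example~\ref{ex:withdraw}). We prove it for all truth-oriented moves, and the rest of the argument then reduces to a count.

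\subsection{Contribution and Paper Structure}

Our proof does not track the moving median, needs no lemma on the history of the truthful winner, and uses no outside result. The paper is organized as follows:
\begin{itemize}
\item For truth-oriented proxies and consistent tie-breaking, we prove the bound in a stronger form: every report is either truthful or within $\Delta$ of $\med$. The moves may come in any order, and the proxies' preferences need not be symmetric. [Section~\ref{sec:bound}]
\item As a complement, we record short counting proofs of the two results of Bielous and Meir on single manipulations. [Section~\ref{sec:single}]
\item Bielous and Meir ask only that ties be broken deterministically as a function of the state. We show that both their theorem and its corollary are false in that generality, so some condition such as consistency is unavoidable. [Appendix~\ref{appx:ties}]
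\end{itemize}

\section{Model and Preliminaries}

We work with the Strategic Proxy Games of \citet{bm23}.

\paragraph{Model.}
The voters are a set $M$ of $m\ge 1$ proxies and a set $N$ of $n$ followers. Voter $i$ has a true position, or \emph{peak}, $p_i\in\R$. A \emph{state} $s\in\R^M$ lists the proxies' \emph{reports}, and $(s_{-j},z)$ is obtained from $s$ by changing the report of Proxy $j$ to $z$. In state $s$, Proxy $j$ is \emph{located} at $s_j$ and Follower $i$ at $p_i$. The word ``between'' includes the endpoints unless we say otherwise.

\paragraph{Preferences.}
Each proxy $j$ has a complete and transitive preference over outcomes that is single-peaked: $j$ strictly prefers $a$ to $b$ whenever $p_j\le a<b$ or $b<a\le p_j$. Followers rank outcomes by distance from their peak.

\paragraph{Delegation.}
A proxy \emph{votes} for its own report. A follower delegates to a proxy with a nearest report, and votes for that report. Ties are broken deterministically. We call the tie-breaking \emph{consistent} if, whenever a single proxy $j$ changes its report, every follower who delegates to $j$ neither before nor after the change keeps the same vote.

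This condition matters only for followers exactly midway between two reports. It holds for any fixed priority order over proxies, and for always choosing the left or always the right report. Different followers may use different such rules.

\paragraph{Weighted median voting rule.}
Let $k=\lceil (n+m)/2\rceil$. The \emph{median} $\med(s)$ is the $k$-th smallest location. The \emph{outcome} $\wm(s)$ is the $k$-th smallest vote, i.e., the median of the reports weighted by delegations. Thus an even split is resolved towards the lower value, as in~\citep{cohensius}. Our proofs work for any fixed rank $1\le k\le n+m$. Reflecting the line replaces $k$ by $n+m+1-k$, so we may argue by symmetry.

Let $s^0=(p_j)_{j\in M}$ be the truthful state, and let $j^*$ be a truthful winner, so that $p_{j^*}=\wm(s^0)$. We write
\[
\med=\med(s^0),\qquad \Delta=|p_{j^*}-\med|,\qquad I=[\med-\Delta,\ \med+\Delta].
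\]

\paragraph{Dynamics.}
A report $x$ is a \emph{better-response} of Proxy $j$ at $s$ if $j$ strictly prefers $\wm(s_{-j},x)$ to $\wm(s)$. A \emph{better-response dynamics} is a finite or infinite sequence $s^0,s^1,\dots$ that starts at the truthful state, and in which each step is a better-response of one proxy. Proxy $j$ is \emph{truth-oriented} if it chooses $p_j$ whenever $p_j$ is a better-response that is at least as good as every other better-response.

\begin{example}\label{ex:withdraw}
Take three followers at $0$ and two proxies with peaks $p_1=-2$ and $p_2=1$, so that $I=[-1,1]$. In the state $(\frac12,-\frac34)$ the outcome is $\frac12$. Proxy $1$ can improve it to $-\frac34$ by reporting $10$ and giving up its followers. Hence a better-response need not lie between the peak and the outcome. However, the report $-2$ also yields $-\frac34$, and no report does better. A truth-oriented Proxy $1$ therefore returns to its peak.
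\end{example}

\section{Bounding Repeated Manipulations}\label{sec:bound}

The following statement contains Theorem~3 and Corollary~1 of~\citep{bm23}, with the condition on ties made explicit.

\begin{theorem}\label{thm:main}
Suppose that tie-breaking is consistent and that every proxy is truth-oriented. Then each state $s^t$ of a better-response dynamics satisfies
\[
\med(s^t)\in I,\qquad \wm(s^t)\in I,\qquad s^t_j\in I\cup\{p_j\}\quad\text{for all } j\in M.
\]
In particular, $s^t_j\le\med+\Delta$ if $p_j\le\med$, and $s^t_j\ge\med-\Delta$ if $p_j\ge\med$.
\end{theorem}

We use one lemma about a single move and one about a single state.

\begin{lemma}\label{lm:move}
Suppose that tie-breaking is consistent, and that a truth-oriented proxy $j$ plays a better-response $x\ne p_j$ at some state $s$. Then $x$ lies between $p_j$ and $\wm(s)$, and $x$ is the new outcome.
\end{lemma}

\begin{proof}
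Write $f(z)=\wm(s_{-j},z)$ and $c=f(p_j)$. Proxy $j$ strictly prefers some $f(y)$ to $c$, since otherwise $p_j$ would be an optimal better-response and $j$ would have chosen it. So $c\neq p_j$, and $c$ is the report of another proxy $h$. By symmetry assume $p_j<c$; then $f(y)<c$.

\smallskip\noindent
\emph{(a) $f(z)\le c$ for every $z$.}
When $j$ reports $y$, at least $k$ votes are below $c$. As $h$ reports $c$, these votes come from voters located below $c$. At least $k-1$ of these voters differ from $j$. Together with $h$ they give $k$ voters who vote at or below $c$ whatever $j$ reports.

\smallskip\noindent
\emph{(b) If $f(z)<c$, then $p_j\le z=f(z)$.}
At least $k$ votes are at or below $f(z)$ when $j$ reports $z$, while fewer than $k$ are below $c$ when $j$ reports $p_j$. So some voter $i$ votes at or below $f(z)$ in the first case, and for some $v\ge c$ in the second. This voter is a follower, because $p_j<c$ and the other proxies' votes are fixed. Since $v$ is the report of a proxy other than $j$, consistency forces the first vote to be $z$. Thus $z\le f(z)<v$.

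Follower $i$ is at least as close to $z$ as to $v$, and hence strictly closer to every point of $(z,v)$ than to $v$. As $i$ votes for $v$ when $j$ is truthful, the interval $(z,v)$ contains neither $p_j$ nor the report of another proxy. Therefore $p_j\le z$ and $f(z)=z$.

\smallskip
By (a) and (b), all values of $f$ lie in $[p_j,c]$, where $j$ prefers smaller outcomes. Hence $f(x)<f(s_j)\le c$, and (b) gives $p_j\le x=f(x)<f(s_j)=\wm(s)$.\qed
\end{proof}

\begin{lemma}\label{lm:state}
Let $J=[\med-\rho,\med+\rho]$ with $\rho\ge0$. Suppose that in state $s$ some report lies in $J$, and every report $s_j$ lies between $p_j$ and a point of $J$. Then $\med(s)$ and $\wm(s)$ lie in $J$, under any tie-breaking.
\end{lemma}

\begin{proof}
At least $k$ voters have peaks at or below $\med$. They are all located at or below $\med+\rho$. They also vote at or below $\med+\rho$, since a follower among them is strictly closer to the report in $J$ than to any point above $\med+\rho$. This gives both upper bounds, and the lower bounds are symmetric.\qed
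\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The claim holds for $s^0$ by the definition of $I$. Assume it for $s^t$. Since $\wm(s^t)\in I$, Lemma~\ref{lm:move} and the induction hypothesis show that every report $s^{t+1}_j$ lies between $p_j$ and a point of $I$. In particular $s^{t+1}_{j^*}\in I$, because $p_{j^*}\in I$. Lemma~\ref{lm:state} now puts $\med(s^{t+1})$ and $\wm(s^{t+1})$ in $I$. By Lemma~\ref{lm:move}, the mover's report is either its peak or $\wm(s^{t+1})\in I$.\qed
\end{proof}

\begin{remark}
The proof uses only reports that are available to the mover. It therefore applies unchanged when each proxy is restricted to a set of positions containing its peak, as on a discrete spectrum.
\end{remark}

\section{Single Manipulations}\label{sec:single}

The same kind of counting gives Theorems~1 and~2 of~\citep{bm23}. Neither is used above, and neither needs consistency.

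\subsection{Manipulation by Followers}

Here the argument is the usual one for medians~\citep{black,moulin}, applied to the votes.

\begin{proposition}
With all other votes fixed, no follower gains by delegating to a different proxy.
\end{proposition}

\begin{proof}
Let Follower $i$ vote for $v$, and let $w$ be the outcome. If $v=w$, no report is closer to $p_i$ than $w$. Otherwise assume by symmetry that $v<w$; then $p_i<w$. Changing the vote $v$ cannot increase the number of votes below $w$, so the outcome remains at least $w$.\qed
\end{proof}

\subsection{Manipulation by Proxies}

\begin{proposition}
Some proxy has a better-response at $s^0$ if and only if the proxies' peaks avoid $\med$ and occur on both sides of it.
\end{proposition}

\begin{proof}
If the condition holds, choose $j$ such that $\med$ is strictly between $p_j$ and $p_{j^*}$, and let $j$ report $\med$. By Lemma~\ref{lm:state} with $\rho=0$ the outcome becomes $\med$, which $j$ strictly prefers.

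Suppose that the condition fails. Lemma~\ref{lm:state}, applied to $s^0$ with $\rho=\min_{j\in M}|p_j-\med|$, shows that no proxy's peak is closer to $\med$ than $p_{j^*}$. Hence $p_{j^*}$ lies between $p_j$ and $\med$ for every proxy $j$. If $p_j=p_{j^*}$, then $j$ has nothing to gain. Otherwise assume by symmetry that $p_j<p_{j^*}\le\med$. At least $n+m+1-k$ voters have peaks at or above $\med$, and $j$ is not among them. They vote at or above $p_{j^*}$ whatever $j$ reports, so $j$ cannot lower the outcome.\qed
\end{proof}

\section{Conclusions and Future Work}

Under consistent tie-breaking, a truth-oriented proxy lies only in order to win, and only by moving to a point between its peak and the outcome. The truthful winner therefore never leaves $I$, and one report in $I$ is enough to keep the followers from pulling the outcome out of it.

Theorem~\ref{thm:main} confines the dynamics but does not assert that it converges, and we have not treated the convergence and partial-information results of~\citep{bm23}. Since Lemma~\ref{lm:move} holds at every state, it may help with the question raised there of whether truth-biased proxies eventually return to their own side of the median.

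\appendix

\section{Failure of the bound for inconsistent tie-breaking}\label{appx:ties}

Take five followers at $0$ and four proxies with peaks $(p_1,p_2,p_3,p_4)=(-1,1,-3,2)$. Then $\med=0$ and $I=[-1,1]$. Let the followers always delegate to the same proxy. They are five of nine voters, so their vote is the outcome. Consider the following states.
\[
\begin{array}{c|c|c|c}
\ t\ &\ \text{mover}\ & s^t &\ \wm(s^t)\ \\ \hline
0 &   &\ (-1,\,1,\,-3,\,2)\ & 1\\
1 & 3 & (-1,\,1,\,1,\,2) & -1\\
2 & 4 & (-1,\,1,\,1,\,-1) & 1\\
3 & 1 & (9,\,1,\,1,\,-1) & -1\\
4 & 2 & (9,\,9,\,1,\,-1) & 1\\
5 & 3 & (9,\,9,\,-3,\,-1) & -1\\
6 & 4 & (9,\,9,\,-3,\,2) & 2
\end{array}
\]
In $s^0,\dots,s^4$ the followers are tied between $-1$ and $1$. These states are distinct, so a deterministic state-dependent scheme may resolve the ties as listed. In $s^5$ and $s^6$ the nearest proxy is unique.

Each step moves the outcome towards the mover's peak without passing it, so it is a better-response. Each step also respects truth-orientation. In steps $1$--$4$ the mover starts at its peak, so the truth is not a better-response, and in steps $5$ and $6$ the mover chooses the truth.

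Yet Proxy $1$, whose peak is left of $\med$, reports $9>\med+\Delta$ at step $3$, and the outcome leaves $I$ at step $6$. Thus neither the bound on reports nor the bound on outcomes holds for arbitrary state-dependent tie-breaking.

\end{document}
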